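# On coarse-to-fine and oracle initialisation for MAP estimation with Plug & Play priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug & Play (PnP) methods for maximum-a-posteriori (MAP) estimation optimise a non-convex objective, so their output depends on where they start. Laumont et al. observed that lowering the noise level of the denoiser in stages works almost as well as starting from the true image. We ask how much of this holds for an arbitrary prior. We determine the worst case of both strategies for PnP stochastic gradient descent with exact denoisers on noisy linear inverse problems.

Let $\varepsilon_0$ bound the mean squared error of the initial guess, and let $\varepsilon_1>\dots>\varepsilon_J=\varepsilon$ be the noise levels. Starting from the true image, the worst optimality gap per pixel is $\log(\varepsilon_0/\varepsilon)$, up to an additive constant. For the staged scheme it is $\sum_j(\varepsilon_{j-1}/\varepsilon_j-1)$, up to a multiple of the largest ratio $\varepsilon_{j-1}/\varepsilon_j$. Logarithmically many levels are thus necessary and sufficient to come within a constant factor of the oracle. We also compute the exact worst-case residual of the PnP MAP denoiser, and we show that the guarantee fails for noiseless inpainting.

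## 1 Introduction

We consider the recovery of an image $X\in\mathbb R^d$ with prior distribution $p$ from the observation
$$Y=AX+\sigma N,\qquad N\sim\mathcal N(0,\mathrm{Id}_m).$$
In the PnP approach, $p$ is accessible only through its minimum mean square error (MMSE) denoisers $D^\star_\varepsilon(x)=\mathbb E[X\mid X+\sqrt\varepsilon Z=x]$, where $Z$ is standard Gaussian.

**Plug & Play MAP estimation.** Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra [1] smooth $p$ by a Gaussian kernel of variance $\varepsilon$ and give the result a weight $\alpha>0$. With $\beta=\alpha\sigma^2$, their MAP estimator minimises
$$f_\varepsilon(x)=\frac{\|Ax-Y\|^2}{2\beta}+U_\varepsilon(x),\qquad U_\varepsilon(x)=-\log\int e^{-\|x-z\|^2/(2\varepsilon)}\,p(\mathrm dz)\ \ge 0 .$$
Their algorithm, PnP-SGD, reads as follows when the denoiser is exact:
$$x_{k+1}=x_k-\alpha\delta_k\nabla f_\varepsilon(x_k)+\delta_kZ_{k+1},\qquad \delta_k=\delta\max(1,k-n_{\rm burnin})^{-0.8}.\tag{1}$$
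Here the $Z_k$ are independent standard Gaussian vectors.

**Two initialisation strategies.** The *oracle initialisation* of [1] runs (1) from $x_0=X$. It is unavailable in practice and serves there as a proxy for the global optimum. The *coarse-to-fine scheme* starts from a guess $\hat x_0$ and runs (1) at levels $\varepsilon_1>\dots>\varepsilon_J=\varepsilon$, each run starting where the previous one ended. In the inpainting experiments of [1], three levels bring this scheme within about a third of a decibel of the oracle.

The analysis of [1] treats the prior as unknown. It is therefore natural to ask what each strategy guarantees for every prior, and how many levels are needed before the two guarantees agree.

**Contributions.** Let $\varepsilon_0>\varepsilon_1$ bound the mean squared error per pixel of $\hat x_0$, and set
$$\rho_j=\frac{\varepsilon_{j-1}}{\varepsilon_j},\qquad \rho=\max_j\rho_j,\qquad \Lambda=\sum_{j=1}^J(\rho_j-1),\qquad \ell=\log\frac{\varepsilon_0}{\varepsilon}.$$
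Note that $\Lambda$ is an upper Riemann sum of $\ell=\int_\varepsilon^{\varepsilon_0}\mathrm dt/t$. Let $\mathcal G_{\rm or}$ and $\mathcal G_{\rm cf}$ be the worst-case optimality gaps per pixel of the two strategies, defined in Section 3.1. Assuming nothing on the prior beyond a second moment bound, we prove
$$\ell-C\le\mathcal G_{\rm or}\le\ell+C,\qquad\qquad \Lambda-C\le\mathcal G_{\rm cf}\le\Lambda+C\rho ,\tag{2}$$
where $C$ depends only on $\alpha,\sigma,\varepsilon_0$. The same quantities govern the error $\|A(\hat x-X)\|^2$. With enough levels, the worst-case error of the coarse-to-fine scheme equals that of the exact MAP estimator to leading order.

Section 2 reviews earlier work. Section 3 proves (2) and derives its consequences for the choice of levels. Section 4 treats denoising and noiseless inpainting.

## 2 A survey of guarantees for coarse-to-fine schemes

**Continuation methods.** Solving a sequence of less and less smoothed problems goes back at least to graduated non-convexity [2]. The idea reappears in annealed mean shift [3] and in the geometric noise schedules of PnP restoration [4]. Hazan et al. [5] prove global convergence when the smoothed objectives are locally strongly convex and successive minimisers are close. Mobahi and Fisher [6] use the heat equation along a continuation path to bound the final value by a complexity measure of the objective. Our inequality (5) is in the same spirit. However, both works smooth the objective, whereas PnP smooths the density. We exploit this difference to obtain bounds that do not depend on the prior.

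**Annealed Plug & Play schemes.** Pesme et al. [7] and Lagier et al. [8] prove convergence to the MAP for log-concave priors. Without log-concavity, Park et al. [9] obtain avoidance of strict saddles and stationarity for a stochastic scheme. Hurault [10] proves stationarity for every monotone schedule with a positive limit. He notes that this guarantee is the same as at a constant noise level, and leaves open how annealing affects the stationary point reached. The bounds (2) quantify this effect in the worst case. We know of no earlier result of this kind for arbitrary priors.

**Risk of MAP estimators.** Turek et al. [11] bound the worst-case error of MAP denoising under a sparse model. Information-theoretic bounds for penalised estimators go back to Barron and Cover [12], and Donoho [13] related such estimators to rate-distortion theory. Our upper bound for the oracle and the example of Section 4.1 draw on these ideas.

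## 3 Coarse-to-fine and oracle initialisation: worst-case analysis

### 3.1 Setting and convergence of a single run

We fix $\alpha,\sigma>0$, $\varepsilon_0\in(0,1]$ and $n_{\rm burnin}$. Constants denoted by $C$ depend only on $\alpha,\sigma,\varepsilon_0$. The prior may be any probability measure satisfying the following assumption.

**H1.** We have $m\le d$, $\|A\|=1$ and $\mathbb E\|X\|^2\le d$. The initial guess $\hat x_0$ is a function of $Y$ and of independent randomness, and $\mathbb E\|\hat x_0-X\|^2\le d\varepsilon_0$.

Let $\hat x_{\rm or}$ be the limit of (1) at level $\varepsilon$, started from $X$. Let $\hat x_j$ be its limit at level $\varepsilon_j$, started from $\hat x_{j-1}$ with fresh noise. These limits exist by Proposition 1 below. We assess an estimator $\hat x$ by
$$\operatorname{gap}(\hat x)=\frac2d\,\mathbb E\big[f_\varepsilon(\hat x)-\min f_\varepsilon\big],\qquad \operatorname{err}(\hat x)=\frac{1}{\beta d}\,\mathbb E\|A(\hat x-X)\|^2 .$$
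We define $\mathcal G_{\rm or}$ and $\mathcal G_{\rm cf}$ as the suprema of $\limsup_{\delta\to0}\operatorname{gap}(\hat x_{\rm or})$ and $\limsup_{\delta\to0}\operatorname{gap}(\hat x_J)$ over all $(d,A,p,\hat x_0)$ satisfying H1.

Let $\nu_{\varepsilon,x}$ be the law of $X$ given $X+\sqrt\varepsilon Z=x$, and let $\Sigma_\varepsilon(x)$ be its covariance. Tweedie's identities [14] state that
$$\nabla U_\varepsilon(x)=(x-D^\star_\varepsilon(x))/\varepsilon,\qquad \nabla^2U_\varepsilon(x)=\mathrm{Id}/\varepsilon-\Sigma_\varepsilon(x)/\varepsilon^2 .\tag{3}$$
We also use the Gibbs variational formula, whose minimum is attained at $\nu_{\varepsilon,x}$:
$$U_\varepsilon(x)=\min_\nu\Big\{\mathrm{KL}(\nu|p)+\frac1{2\varepsilon}\int\|x-z\|^2\,\nu(\mathrm dz)\Big\}.\tag{4}$$

The function $e^{-U_\varepsilon}$ extends to an entire function, and it vanishes at infinity on $\mathbb R^d$ by dominated convergence. Together with (3), this shows that the next result applies to $g=\alpha f_\varepsilon$ with $L=\sigma^{-2}+\alpha/\varepsilon$.

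**Proposition 1.** *Let $g\ge0$ be real-analytic and coercive, with $\nabla^2g\preceq L\,\mathrm{Id}$, and let $\delta\le2/L$. For any $x_0$, the sequence $x_{k+1}=x_k-\delta_k\nabla g(x_k)+\delta_kZ_{k+1}$ converges almost surely. Its limit satisfies*
$$\nabla g(x_\infty)=0,\qquad\nabla^2g(x_\infty)\succeq0,\qquad \mathbb E\,g(x_\infty)\le g(x_0)+\tfrac{Ld}2\textstyle\sum_k\delta_k^2 .$$

Saddle avoidance is classical [15]. We give a direct argument because stationary points need not be isolated. The coupling it uses is borrowed from [16].

*Proof.* Taylor's inequality shows that $g(x_k)+\frac{Ld}2\sum_{i\ge k}\delta_i^2$ is a non-negative supermartingale. By coercivity, $(x_k)$ is almost surely bounded.

Put $t_k=\sum_{i<k}\delta_i$. By [17, Theorem 2.1], almost every bounded trajectory converges to a stationary point, provided that $g$ is real-analytic, $\delta_k\to0$, $t_k\to\infty$, and $\sum_k\delta_kt_k^rZ_{k+1}$ converges almost surely for some $r>1$. The last condition holds for $r=5/4$, since then $\delta_k^2t_k^{2r}=O(k^{-1.1})$. Fatou's lemma gives the bound on $\mathbb E\,g(x_\infty)$.

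Suppose now that $M=\nabla^2g(x_*)$ has a negative eigenvalue. Split $\mathbb R^d=V_-\oplus V_+$ into spectral subspaces, with $M\preceq-4\theta<0$ on $V_-$ and $M\succeq0$ on $V_+$. Let $B$ be an open ball around $x_*$ on which $\|\nabla^2g-M\|\le\theta$, and take $k_0\ge1$ with $\delta_{k_0}\|M\|\le1$.

Consider two trajectories driven by the same noise that stay in $B$ from time $k_0$ on. Write their difference as $v_k=v_k^-+v_k^+$. If $\|v_k^+\|\le\|v_k^-\|$, then $\|v_{k+1}-(\mathrm{Id}-\delta_kM)v_k\|\le2\theta\delta_k\|v_k^-\|$, and hence
$$\|v_{k+1}^+\|\le(1+2\theta\delta_k)\|v_k^-\|\le\|v_{k+1}^-\| .$$
Since $\sum_k\delta_k=\infty$ and $B$ is bounded, $v_{k_0}$ cannot lie in $V_-\setminus\{0\}$.

For fixed future noise, the set of values of $x_{k_0}$ whose trajectory stays in $B$ therefore meets each translate of $V_-$ at most once, so it is Lebesgue-null. As $x_{k_0}$ has a density and is independent of the future noise, staying in $B$ has probability zero. Countably many such balls cover all points where $\nabla^2g$ has a negative eigenvalue, which concludes the proof. ∎

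### 3.2 Upper bounds

The key observation is that the second-order condition bounds the covariance $\Sigma_{\varepsilon_j}(\hat x_j)$. This covariance in turn controls the cost of lowering the noise level.

**Proposition 2.** *Assume H1. Then*
$$\limsup_{\delta\to0}\operatorname{gap}(\hat x_{\rm or})\le\ell+C,\qquad \limsup_{\delta\to0}\operatorname{gap}(\hat x_J)\le\Lambda+C\rho .$$
*The same bounds hold for $\operatorname{err}$ after adding $C\sqrt\ell$ and $C\sqrt\Lambda$ respectively. The bound on $\operatorname{err}(\hat x_{\rm or})$ also holds for the exact MAP estimator.*

*Proof.* Let $\mathcal E=\frac2d\mathbb Ef_\varepsilon(\hat x)$. Since $U_\varepsilon\ge0$, we have $\operatorname{gap}(\hat x)\le\mathcal E$, and the triangle inequality gives $\operatorname{err}(\hat x)^{1/2}\le\mathcal E^{1/2}+\alpha^{-1/2}$. It therefore suffices to bound $\mathcal E$. By Proposition 1, each run increases the normalised expected objective by at most $O(\delta^2)$, uniformly in $d$, $A$ and $p$.

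*Oracle.* Let $W=X+\sqrt\varepsilon Z$. Apply (4) at $x=X$, with $\nu$ the law of $X$ given $W$. Writing $I$ for mutual information, the Gaussian capacity bound [18] yields
$$\mathbb EU_\varepsilon(X)\le I(X;W)+\varepsilon^{-1}\mathbb E\|X-\mathbb E[X|W]\|^2\le\tfrac d2\log(1+1/\varepsilon)+d .$$
Hence $\frac2d\mathbb Ef_\varepsilon(X)\le\ell+C$. This settles the oracle and the exact MAP estimator.

*First level.* Put $\mathcal E_j=\limsup_{\delta\to0}\frac2d\mathbb Ef_{\varepsilon_j}(\hat x_j)$. Apply (4) at $\hat x_0$, with $\nu$ the law of $X$ given $Y$. We get
$$\mathbb EU_{\varepsilon_1}(\hat x_0)\le I(X;Y)+d\rho_1/2\le d/(2\sigma^2)+d\rho_1/2 .$$
Moreover $\mathbb E\|A\hat x_0-Y\|^2\le d(1+\sigma)^2$. With $c_1=1+\sigma^{-2}+(1+\sigma)^2/\beta$, it follows that $\mathcal E_1\le c_1+\rho_1-1$ and $\varepsilon_1\mathcal E_1\le c_1$.

*Change of level.* Let $x=\hat x_j$, $\lambda_j=\varepsilon_j/\beta$ and $T=\frac1{2\varepsilon_j}\int\|x-z\|^2\nu_{\varepsilon_j,x}(\mathrm dz)$. Using the measure $\nu_{\varepsilon_j,x}$ in (4) at both levels gives
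$$T\le U_{\varepsilon_j}(x),\qquad U_{\varepsilon_{j+1}}(x)\le U_{\varepsilon_j}(x)+(\rho_{j+1}-1)T .$$
By (3), the condition $\nabla^2f_{\varepsilon_j}(x)\succeq0$ implies $\Sigma_{\varepsilon_j}(x)\preceq\varepsilon_j(1+\lambda_j)\mathrm{Id}$. The condition $\nabla f_{\varepsilon_j}(x)=0$ implies $\|\nabla U_{\varepsilon_j}(x)\|\le\|Ax-Y\|/\beta$. Therefore
$$T=\frac{\varepsilon_j}2\|\nabla U_{\varepsilon_j}(x)\|^2+\frac{\operatorname{tr}\Sigma_{\varepsilon_j}(x)}{2\varepsilon_j}\le\lambda_j\big(f_{\varepsilon_j}(x)-T\big)+\frac d2(1+\lambda_j).$$
Thus $T\le d/2+\lambda_jf_{\varepsilon_j}(x)$. Since also $T\le f_{\varepsilon_j}(x)$, we obtain
$$\mathcal E_{j+1}\le\mathcal E_j+(\rho_{j+1}-1)\min\big(\mathcal E_j,\ 1+\varepsilon_j\mathcal E_j/\beta\big).\tag{5}$$

*Summation.* The first term of the minimum shows that $\varepsilon_j\mathcal E_j$ is non-increasing, hence at most $c_1$. The second term then gives $\mathcal E_j\le c_1+c_2\sum_{i\le j}(\rho_i-1)$, where $c_2=1+c_1/\beta$. We insert this estimate back into (5) and use $(\rho_{j+1}-1)\varepsilon_j\le\rho(\varepsilon_j-\varepsilon_{j+1})$:
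$$\mathcal E_J\le c_1+\Lambda+\frac\rho\beta\sum_{j=1}^{J-1}(\varepsilon_j-\varepsilon_{j+1})\mathcal E_j\le c_1+\Lambda+\frac\rho\beta\Big(c_1+c_2\sum_{i=1}^J(\rho_i-1)\varepsilon_i\Big).$$
The last sum equals $\varepsilon_0-\varepsilon\le1$, so $\mathcal E_J\le\Lambda+C\rho$. ∎

The noise in (1) cannot be removed from this result. Let $A$ be a pixel mask, let $p$ be uniform on $\{\pm\sqrt{\varepsilon_0}\}^d$, and let $\hat x_0=0$. Deterministic gradient descent leaves the hidden pixels at $0$ at every level. It therefore ends with $U_\varepsilon\ge(d-m)\varepsilon_0/(2\varepsilon)$, whatever the schedule.

### 3.3 Lower bounds

In this subsection the noise levels are fixed and $o(1)$ refers to $d\to\infty$. The limit $\delta\to0$ is taken at fixed $d$. We first record a confinement property.

**Lemma 1.** *In the setting of Proposition 1, let $\Pi$ be an orthogonal projection and let $r>0$. Assume that $\|\Pi\nabla g\|\le G$ on $\{\|\Pi x\|\le2r\}$, and that $\langle\Pi x,\nabla g(x)\rangle>0$ when $r\le\|\Pi x\|\le2r$. If $\|\Pi x_0\|\le r$, then $\|\Pi x_\infty\|<r$ with probability at least $1-r^{-2}(G^2+d)\sum_k\delta_k^2$.*

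*Proof.* The function $V(x)=(\|\Pi x\|-r)_+^2$ depends only on $\Pi x$. Its gradient is $2$-Lipschitz and is a non-negative multiple of $\Pi x$. While $\|\Pi x_k\|\le2r$, the conditional mean of $V(x_{k+1})-V(x_k)$ is therefore at most $\delta_k^2(G^2+d)$. Optional stopping gives the stated bound on the probability of leaving this region. If the sequence does not leave it, the limit is a stationary point in the region, so $\|\Pi x_\infty\|<r$. ∎

We next describe a device that turns a low prior density into a large error. Write $d=n+1$, and choose an orthonormal basis whose first vector is fixed by $A^\top A$. Write $x=(x^1,x')$, $D^\star_\varepsilon=(D^1_\varepsilon,D'_\varepsilon)$ and $A^\top Y=(b^1,b')$. Consider the event
$$\Omega_n=\{X^1=0,\ |b^1|\le n^{1/4},\ \|Y\|\le(2+\sigma)\sqrt n\}.$$
Set $K=(2+\sigma)/\beta$. The matrix $A^\top A$ is block diagonal and positive semi-definite. Hence on $\Omega_n$, for any level $t$,
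$$\langle x',\nabla_{x'}f_t(x)\rangle\ge\langle x',x'-D_t'(x)\rangle/t-K\sqrt n\,\|x'\| .\tag{6}$$
If $A$ has rank one, then $b'=0$ and (6) holds for every $K>0$.

For a probability measure $\mu$ on $\mathbb R^n$, define
$$\Phi_t\mu(x')=\int e^{(\langle x',z\rangle-\|z\|^2/2)/t}\,\mu(\mathrm dz).$$
Assume that $\lambda=\varepsilon/\beta\le1/2$ and let $H\ge1$. Put $\eta=\sqrt\varepsilon/4$ and $R=\sqrt{\beta H}$, so that $R\ge2\eta$. Let $\varrho$ be the image under $\zeta\mapsto\sqrt n\,\zeta$ of the measure
$$\exp\big[\tfrac n2(\zeta^2/\beta-H-1)\big]\mathbf 1_{[\eta,R]}(\zeta)\,\mathrm d\zeta .$$
Writing $\boldsymbol\delta_z$ for the Dirac mass at $z$, we define the prior
$$p_{\mu,H}\propto\boldsymbol\delta_0\otimes\mu+\varrho\otimes\boldsymbol\delta_0 .$$
We call its second component the *ridge*. The mass and second moment of the ridge are exponentially small in $n$. Given $X^1=0$, we have $b^1\sim\mathcal N(0,\sigma^2)$. Hence $\mathbb P(\Omega_n)\to1$ whenever $\mu(\|z\|\le\sqrt n)\to1$, which holds for both choices of $\mu$ below.

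**Lemma 2.** *Let $p=p_{\mu,H}$ and let $n$ be large. On $\Omega_n$, every stationary point $x$ of $f_\varepsilon$ with $\Phi_\varepsilon\mu(x')\le e^{-n(H+2)/2}$ satisfies*
$$\min\big(\|A(x-X)\|^2,\ \|Ax-Y\|^2\big)\ge n\beta(1-2\lambda)H .$$

*Proof.* Put $\xi=x^1/\sqrt n$. Stationarity in the first coordinate reads
$$D^1_\varepsilon(x)/\sqrt n=(1+\lambda)\xi+o(1).$$
Since $D_\varepsilon^1\ge0$, we have $\xi\ge-\eta$ for large $n$. Then $\xi\zeta-\zeta^2/2\ge-\varepsilon/4$ for $\zeta\in[\eta,2\eta]$. Under $\nu_{\varepsilon,x}$, the weight of the first component divided by that of the ridge is therefore at most
$$\frac{e^{-n(H+2)/2}}{\eta\,e^{-n(H+1)/2-n/4}}=\frac{e^{-n/4}}\eta .$$

Conditionally on the ridge, $\zeta$ follows the law $\mathcal N\big(\frac{\xi}{1-\lambda},\frac{\varepsilon}{n(1-\lambda)}\big)$ restricted to $[\eta,R]$. Suppose that $\xi\in[-\eta,(1-\lambda)R]$. Uniformly on this interval, the mean of $\zeta$ tends to $\max(\eta,\xi/(1-\lambda))$. Stationarity then gives
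$$\max\big(\eta,\ \xi/(1-\lambda)\big)-(1+\lambda)\xi=o(1).$$
The left side is continuous and positive on this compact interval, a contradiction for large $n$. Hence $\xi>(1-\lambda)R$. We conclude from $\|A(x-X)\|\ge|x^1|$, $\|Ax-Y\|\ge|x^1-b^1|$ and $(1-\lambda)^2>1-2\lambda$. ∎

For the coarse-to-fine scheme we take $\mu$ supported on nested cubes of decreasing weight. At each level, the iterate settles near the centre of a cube which is just small enough for the smoothing to fill it in. When the level drops, the next cube takes over, and the leading term of (5) is almost attained.

**Proposition 3.** *Fix a schedule. For $d$ large enough and any $A$ as in H1, there is a prior satisfying H1 with $\hat x_0=0$ such that*
$$\liminf_{\delta\to0}\ \min\big(\operatorname{gap}(\hat x_J),\operatorname{err}(\hat x_J)\big)\ge\Lambda-C\big(1+\rho\,\varepsilon_1^{1/4}\big).$$
*If $A$ has rank one, the right side can be replaced by $\Lambda-C$.*

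*Proof.* Since $\Lambda\le\varepsilon_0/\varepsilon$, we may assume that $\lambda\le1/2$.

*Construction.* Let $\omega\in(0,1]$ and $r(t)=3Kt^{3/4}/\omega$. For $1\le j\le J$, set $s_j=\varepsilon_{\max(j-1,1)}$ and
$$a_0^2=\frac{\varepsilon_0}{1+\omega\varepsilon_1^{1/4}},\quad a_j^2=\frac{\varepsilon_j}{1+\omega\varepsilon_j^{1/4}},\quad\gamma_j=\frac{17Ks_j^{1/4}}\omega,\quad\kappa_j=(1-\gamma_j)_+\frac{a_{j-1}^2-a_j^2}{\varepsilon_j}.$$
Since $a_{j-1}^2\ge s_j/2$ and $12\sqrt2<17$, we have
$$4r(s_j)<\gamma_ja_{j-1}.\tag{7}$$

The derivative of $t\mapsto t/(1+\omega t^{1/4})$ is positive and lies in $[1-2\omega t^{1/4},1]$. Hence $(a_j)$ is decreasing, and
$$(1-\gamma_j-2\omega s_j^{1/4})(\rho_j-1)\le\kappa_j\le\rho_j-1 ,$$
the case $j=1$ being direct. For $j\ge2$ we have $s_j^{1/4}(\rho_j-1)\le\rho\int_{\varepsilon_j}^{\varepsilon_{j-1}}t^{-3/4}\mathrm dt$. Thus $H=\sum_j\kappa_j-3$ satisfies
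$$\Lambda-3-5\,(17K/\omega+2\omega)\,\rho\,\varepsilon_1^{1/4}\le H\le\Lambda.\tag{8}$$

For general $A$ we take $\omega=1$. For $A$ of rank one we take $K=\omega^2$, with $\omega$ so small that $H\ge\Lambda-4$. It now suffices to prove the lower bound $H-C$, and we may assume that $H\ge1$.

The sequence $(\gamma_j)$ is non-increasing. Let $j_0$ be the number of indices with $\gamma_j\ge1$. Then $j_0<J$, because $H\ge1$. Let $\mu_i$ be uniform on $\{\pm a_i\}^n$, and take $p=p_{\mu,H}$ with
$$\mu\propto\sum_{i=j_0}^Jw_i\mu_i,\qquad w_i=\exp\Big(-\frac n2\sum_{l\le i}\kappa_l\Big).$$
Note that $w_{j_0}=1$, and that H1 holds for large $n$ since $a_0^2<\varepsilon_0$.

*Behaviour at level $j$.* Suppose that $\|x'\|\le2r(s_j)\sqrt n$, so that $\|x'\|_1\le2r(s_j)n$. We have
$$\Phi_t\mu_i(x')=e^{-na_i^2/(2t)}\prod_{k=2}^d\cosh(a_ix^k/t).$$
Since $\log\cosh$ is $1$-Lipschitz, for $j_0<l\le j$,
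$$\frac2n\log\frac{w_{l-1}\Phi_{\varepsilon_j}\mu_{l-1}(x')}{w_l\Phi_{\varepsilon_j}\mu_l(x')}\le\kappa_l-\frac{(a_{l-1}-a_l)(a_{l-1}+a_l-4r(s_j))}{\varepsilon_j}<0 .\tag{9}$$
The last inequality follows from (7) at index $l$, because $s_j\le s_l$, $\varepsilon_j\le\varepsilon_l$ and $\gamma_l<1$.

The cubes with $i<j$ thus have exponentially small weight under $\nu_{\varepsilon_j,x}$, uniformly in $x^1$. On a cube with $i\ge j$, the conditional mean of $z'$ has coordinates $a_i\tanh(a_ix^k/\varepsilon_j)$. On the ridge it is zero. Therefore
$$\|D'_{\varepsilon_j}(x)\|\le(a_j^2/\varepsilon_j)\|x'\|+o(1).$$
Since $1-a_j^2/\varepsilon_j\ge\omega\varepsilon_j^{1/4}/2$, inequality (6) yields
$$\langle x',\nabla_{x'}f_{\varepsilon_j}(x)\rangle\ge\|x'\|\Big(\frac\omega2\varepsilon_j^{-3/4}\|x'\|-K\sqrt n-o(1)\Big).$$
For large $n$, this is positive whenever $r(\varepsilon_j)\sqrt n\le\|x'\|\le2r(s_j)\sqrt n$.

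The partial gradient $\nabla_{x'}f_{\varepsilon_j}$ is bounded on this cylinder, so Lemma 1 applies with $\Pi x=(0,x')$ and radius $r(s_j)\sqrt n$. As each limit is stationary, induction on $j$ shows the following. On $\Omega_n$, we have $\|\hat x_j'\|<r(\varepsilon_j)\sqrt n$ for all $j\ge1$, with probability tending to one as $\delta\to0$.

*Last level.* Since $\gamma_J<1$, we have $2r(\varepsilon)\le a_J$, and hence $\Phi_\varepsilon\mu_J(\hat x_J')\le1$. By (9), for large $n$,
$$\Phi_\varepsilon\mu(\hat x_J')\le2w_J\le e^{-n(H+2)/2}.$$
Lemma 2 therefore applies to $\hat x_J$. By (8), $\lambda H\le\varepsilon_0/\beta$, which gives the bound on $\operatorname{err}$.

Lemma 2 also gives $\frac2nf_\varepsilon(\hat x_J)\ge H-C$. On $\Omega_n$, evaluating $f_\varepsilon$ at a vertex of the cube $j_0$, whose prior mass is $(1-o(1))2^{-n}$, shows that $\min f_\varepsilon\le Cd$. The bound on the gap follows. ∎

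We turn to the oracle. Part (a) below shows that no initialisation can improve on the error $\ell$ in the worst case.

**Proposition 4.** *Fix $\varepsilon<\varepsilon_0$. For $d$ large enough and any $A$ as in H1, each of the following holds for some prior with $\mathbb E\|X\|^2\le d\varepsilon_0$.*

*(a) Every estimator $\hat x$ with $\nabla f_\varepsilon(\hat x)=0$ has $\operatorname{err}(\hat x)\ge\ell-C$.*

*(b) $\liminf_{\delta\to0}\operatorname{gap}(\hat x_{\rm or})\ge\ell-C$.*

*Proof.* We may assume that $\varepsilon$ is below any threshold depending on $\alpha,\sigma,\varepsilon_0$. Here $K=(2+\sigma)/\beta$.

(a) Let $t_i=2^i\varepsilon$ for $0\le i\le i_*$, where $t_{i_*}\in(\varepsilon_0/4,\varepsilon_0/2]$. We take $p=p_{\mu,H}$, with $H$ chosen below and
$$\mu=\mathcal Z^{-1}\sum_{i=0}^{i_*}\big(t_ie^{-16K^2t_i}\big)^{n/2}\,\mathcal N\big(0,(t_i-\varepsilon)\mathrm{Id}_n\big).$$
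The term $i_*$ shows that the normalising constant satisfies $\mathcal Z\ge e^{-Cn}$. For $\|x'\|=r\sqrt n$,
$$\Phi_\varepsilon\mu(x')=\mathcal Z^{-1}\varepsilon^{n/2}e^{nr^2/(2\varepsilon)}\sum_ie^{-n\phi(t_i)/2},\qquad\phi(t)=16K^2t+r^2/t .\tag{10}$$

Moreover, $(x'-D'_\varepsilon(x))/\varepsilon$ equals $x'$ times the average of $1/t_i$ under the posterior weights, where the ridge counts as $t_0=\varepsilon$. Suppose that $r\ge2K\varepsilon$. If $t_i>r/(2K)$, then $i\ge1$ and
$$\phi(t_i)-\phi(t_{i-1})=8K^2t_i-r^2/t_i\ge4K^2\varepsilon .$$
Such components have exponentially small weight, uniformly in $x$. The average of $1/t_i$ is thus at least $(2K-o(1))/r$. By (6), $x$ is not stationary.

On $\Omega_n$, all stationary points therefore have $r<2K\varepsilon$. At such points, (10) is at most $e^{-n(H+2)/2}$ if we choose $H=\ell-C$. Since $\lambda\ell\le\varepsilon_0/\beta$, Lemma 2 concludes the proof.

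(b) Let $s=\varepsilon_0/2$ and $r=1+K$. Choose $z$ with $\|z\|=3r\sqrt d$, and set
$$p=(1-1/d)\,\mathcal N(0,s\,\mathrm{Id})+d^{-1}\boldsymbol\delta_z .$$
On the ball $\|x\|\le2r\sqrt d$, the Gaussian component contributes at least $\frac12(\varepsilon e^{-4r^2/s})^{d/2}$ to $e^{-U_\varepsilon(x)}$. The atom contributes at most $e^{-dr^2/(2\varepsilon)}$, which is exponentially smaller when $\varepsilon$ is small. On this ball we thus have
$$\nabla U_\varepsilon(x)=\frac{x}{s+\varepsilon}+o(1),\qquad U_\varepsilon(x)\ge\frac d2\log\frac s\varepsilon-o(1).$$

With probability tending to one, $\|X\|\le\sqrt d$ and $\|Y\|\le K\beta\sqrt d$. Since $s+\varepsilon\le1$, Lemma 1 then applies with $\Pi=\mathrm{Id}$ and radius $r\sqrt d$. Hence $\frac2df_\varepsilon(\hat x_{\rm or})\ge\ell-C$ with probability tending to one as $\delta\to0$. On the same event, $f_\varepsilon(z)\le Cd$. ∎

### 3.4 Choice of the noise levels

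Propositions 2 to 4 prove (2). Let $\mathcal G_J$ be the infimum of $\mathcal G_{\rm cf}$ over all schedules with $J$ levels ending at $\varepsilon$.

**Proposition 5.** *We have*
$$J(e^{\ell/J}-1)-C\le\mathcal G_J\le J(e^{\ell/J}-1)+Ce^{\ell/J},$$
*and the geometric schedule satisfies the upper bound. Consequently, as $\varepsilon\to0$:*

*(a) for fixed $J$, $\mathcal G_J$ is of order $\varepsilon^{-1/J}$;*

*(b) if $J/\ell\to c\in(0,\infty)$, then $\mathcal G_J/\mathcal G_{\rm or}\to c\,(e^{1/c}-1)$;*

*(c) $\mathcal G_J/\mathcal G_{\rm or}$ stays bounded if and only if $\ell/J$ does, and tends to $1$ if and only if $\ell/J\to0$;*

*(d) $\mathcal G_J-\mathcal G_{\rm or}$ stays bounded if and only if $\ell^2/J$ does.*

*Proof.* Since $\prod_j\rho_j=e^\ell$, the arithmetic-geometric mean inequality gives $\Lambda\ge J(e^{\ell/J}-1)$, with equality when all $\rho_j$ equal $e^{\ell/J}$. The displayed bounds follow from (2), and they imply (a) to (c). For (d), note that $J(e^{\ell/J}-1)-\ell$ is at least $\ell^2/(2J)$, and at most $\ell^2/J$ when $J\ge\ell$. ∎

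In summary, a single level gives a worst-case gap of order $1/\varepsilon$, and logarithmically many levels reduce it to order $\log(1/\varepsilon)$. These statements concern exact denoisers, small steps and runs carried to convergence. They do not cover learned denoisers, and they leave the leading constant undetermined when $J$ stays bounded. The extremal priors are artificial, so the lower bounds describe what can be guaranteed, not what is typical for natural images.

## 4 Two canonical problems

### 4.1 Denoising

For $A=\mathrm{Id}$, the worst-case residual of the MAP estimator can be computed exactly. No bound on the size of the images is needed.

**Proposition 6.** *Let $A=\mathrm{Id}$, $\varepsilon\le\sigma^2$ and $4\alpha\ge1-\varepsilon/\sigma^2$. Put $\tau=\beta+\varepsilon$, and let $t_\star>1$ solve $t-1-\log t=\log(\tau/\varepsilon)$. Let $\hat x$ be any measurable minimiser of $f_\varepsilon$. Over all dimensions and all priors with finite second moment,*
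$$\sup\ \frac1d\,\mathbb E\|Y-\hat x\|^2=V_\star:=\frac{\beta^2t_\star}{\tau}.$$
*Moreover, the supremum of $\frac1d\mathbb E\|\hat x-X\|^2$ lies between $\sigma^2+V_\star$ and $(\sigma+V_\star^{1/2})^2$.*

*Proof.* Given $Y$, draw $\tilde X\sim\nu_{\varepsilon,\hat x}$. Set
$$u=\tfrac1d\,\mathbb E\|Y-D^\star_\varepsilon(\hat x)\|^2,\qquad v=\tfrac1d\,\mathbb E\operatorname{tr}\Sigma_\varepsilon(\hat x),\qquad\psi(w)=w/\tau-\log w .$$
The function $\psi$ increases on $[\tau,\infty)$, and $\psi(\tau t_\star)=1-\log\varepsilon$.

Stationarity gives $Y-\hat x=(\beta/\tau)(Y-D_\varepsilon^\star(\hat x))$. The residual per pixel is therefore $\beta^2u/\tau^2$, and (4) yields
$$\mathbb Ef_\varepsilon(\hat x)=\mathbb E\,\mathrm{KL}(\nu_{\varepsilon,\hat x}|p)+\tfrac d2\,(u/\tau+v/\varepsilon).$$
Let $h$ denote differential entropy. Since $\mathbb E\|Y-\tilde X\|^2=d(u+v)$, we have
$$\mathbb E\,\mathrm{KL}(\nu_{\varepsilon,\hat x}|p)\ge I(\tilde X;Y)\ge h(Y)-\tfrac d2\log\big(2\pi e(u+v)\big).$$
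It follows that
$$\psi(u+v)+v\Big(\frac1\varepsilon-\frac1\tau\Big)\le\frac2d\big(\mathbb Ef_\varepsilon(\hat x)-h(Y)\big)+\log(2\pi e).\tag{11}$$
This derivation does not require $Y$ to be generated from $p$.

*Upper bound.* The densities $p_t=p*\mathcal N(0,t\,\mathrm{Id})$ solve the continuity equation with velocity $-\frac12\nabla\log p_t$. The Benamou–Brenier inequality [19, Chapter 8] and de Bruijn's identity [18] give
$$W_2^2(p_\varepsilon,p_{\sigma^2})\le\frac{\sigma^2-\varepsilon}4\int_\varepsilon^{\sigma^2}\!\!\int\|\nabla\log p_t\|^2p_t\,\mathrm dx\,\mathrm dt=\frac{\sigma^2-\varepsilon}2\big(h(Y)-h(p_\varepsilon)\big).$$
Couple $X_\varepsilon\sim p_\varepsilon$ optimally with $Y\sim p_{\sigma^2}$. Since $\sigma^2-\varepsilon\le4\beta$,
$$\mathbb Ef_\varepsilon(\hat x)\le\mathbb Ef_\varepsilon(X_\varepsilon)=\frac{W_2^2(p_\varepsilon,p_{\sigma^2})}{2\beta}+h(p_\varepsilon)-\frac d2\log(2\pi\varepsilon)\le h(Y)-\frac d2\log(2\pi\varepsilon).$$
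By (11), $\psi(u+v)\le\psi(\tau t_\star)$. Hence $u\le\tau t_\star$, and the residual is at most $V_\star$.

*Sharpness.* Fix $w\in(\tau,\tau t_\star)$ and a large $s$, and put $S=s+\sigma^2$. We use the rate-distortion theorem for the Gaussian source and its strong converse [18, 20]. They provide finite sets $\mathsf C_d\subset\mathbb R^d$ such that, for $Y\sim\mathcal N(0,S\,\mathrm{Id})$,
$$\tfrac2d\log|\mathsf C_d|\to\log(S/w),\qquad\tfrac1d\operatorname{dist}(Y,\mathsf C_d)^2\to w\quad\text{in }L^1 .$$
Let $p=(1-1/d)\mathcal N(0,s\,\mathrm{Id})+d^{-1}\mathrm{Unif}(\mathsf C_d)$. We condition on $X$ being drawn from the Gaussian component.

Keeping only the point of $\mathsf C_d$ nearest to $Y$ in the definition of $U_\varepsilon$, we find
$$\tfrac2df_\varepsilon(\hat x)\le\log S+\psi(w)+o(1),\tag{12}$$
where the remainder tends to zero in $L^1$. Let $f^{\rm G}$ be the objective associated with the prior $\mathcal N(0,s\,\mathrm{Id})$. Then $\frac2d\min f^{\rm G}$ tends in probability to $\log(1+s/\varepsilon)+S/(s+\tau)$. For large $s$, this limit exceeds $\log S+\psi(w)$, because $\psi(w)<1-\log\varepsilon$.

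The weight of the Gaussian component in $\nu_{\varepsilon,\hat x}$ is at most $\exp(f_\varepsilon(\hat x)-\min f^{\rm G})$, which therefore tends to zero in probability. Hence $\mathbb P(\tilde X\in\mathsf C_d)\to1$ and $\liminf(u+v)\ge w$. By (11) and (12),
$$\psi(u+v)+v(1/\varepsilon-1/\tau)\le\psi(w)+o(1).$$
This forces $v\to0$ and $u\to w$. Letting $w\uparrow\tau t_\star$ shows that $V_\star$ is the supremum.

*Mean squared error.* The upper bound is the triangle inequality. In the example above, under the same conditioning,
$$\mathbb E\|\hat x-X\|^2=ds\sigma^2/S+\mathbb E\|\hat x-(s/S)Y\|^2,\qquad\mathbb E\|Y-(s/S)Y\|^2=d\sigma^4/S .$$
Letting $s\to\infty$ gives the lower bound. ∎

The denoising experiments of [1] use $\sigma^2/\varepsilon=36$ and find that $\alpha\approx1/4$ works best. Proposition 6 covers this choice and gives $V_\star\approx1.10\,\sigma^2$. Whatever the prior, the estimator then removes from $Y$ at most about ten percent more energy than the noise contains. For the nominal Bayesian value $\alpha=1$, we get $V_\star\approx6.30\,\sigma^2$.

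### 4.2 Inpainting

Section 3 covers inpainting with any noise level $\sigma>0$. The experiments of [1] take $\sigma=0$: a mask $Q$ keeps $m=qd$ pixels, with $q=1/5$, and PnP-SGD acts on the hidden pixels $\tilde x$ only. The objective is then the restriction of $U_\varepsilon$ to $\{Qx=Y\}$, and we define the gap accordingly. Proposition 1 and Lemma 1 still apply.

**Proposition 7.** *Let $\sigma=0$ and $0<q<1/2$. Under H1,*
$$\limsup_{\delta\to0}\operatorname{gap}(\hat x_{\rm or})\le\log(1+1/\varepsilon)+2 .$$
*For any schedule and $d$ large enough, there is a prior satisfying H1 with $\hat x_0=Q^\top Y$ such that*
$$\liminf_{\delta\to0}\operatorname{gap}(\hat x_J)\ge q\,\varepsilon_0/\varepsilon-2 .$$

*Proof.* The first claim follows from the bound on $\mathbb EU_\varepsilon(X)$ in the proof of Proposition 2.

For the second, let $a=\sqrt{\varepsilon_0}$ and $p=(1-1/d)\,\mathrm{Unif}\{\pm a\}^d+d^{-1}\boldsymbol\delta_0$. Suppose that $X\ne0$, and put $r=(1-2q)a\sqrt d/8$. If $Qx=Y$ and $\|\tilde x\|\le2r$, then every vertex $z$ of the cube satisfies
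$$\|x-z\|^2-\|x\|^2\ge\big(a\sqrt{d-m}-\|\tilde x\|\big)^2-ma^2-\|\tilde x\|^2\ge(1-2q)a^2d/2 .$$
At every level, $\nu_{\varepsilon_j,x}$ thus gives exponentially small weight to the cube. The gradient in $\tilde x$ is therefore $\tilde x/\varepsilon_j+o(1)$.

By Lemma 1, every run ends with $\|\tilde x\|<r$, with probability tending to one as $\delta\to0$. The point of the support nearest to $\hat x_J$ is then the origin, so $U_\varepsilon(\hat x_J)\ge ma^2/(2\varepsilon)$. Since $U_\varepsilon(X)\le(d+1)\log2$ and $2\log2<2$, the claim follows. ∎

With observation noise, a fine enough schedule matches the worst-case guarantee of the oracle. Under exact constraints, no schedule does. The agreement observed in the inpainting experiments of [1] must therefore rest on properties of the prior or of the initial guess that go beyond H1.
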